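# The Plug-in Approach with Inexact Solvers: Optimal Tradeoffs Between Samples and Planning Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plug-in approach to average-reward Markov decision processes (MDPs) estimates a model from $n$ samples per state-action pair and passes it to a solver. Its optimal guarantees require a policy that is bias-optimal, or almost exactly so, although the objective is the gain. We determine what happens when the solver only maximizes the gain, to accuracy $\varepsilon_{\rm opt}$. For MDPs with $S$ states and uniform mixing time $\tau$, the best error achievable by any reward-independent model estimator is $\widetilde\Theta\big(\varepsilon_{\rm opt}+\sqrt{\tau(1+S\varepsilon_{\rm opt})/n}\big)$. For weakly communicating MDPs with optimal bias span $H$ and sufficiently many actions, it is $\widetilde\Theta\big(S\varepsilon_{\rm opt}+\sqrt{H/n}\big)$. Anchoring to the uniform distribution attains both rates. The empirical model, with or without an anchor state, attains neither, even when $\varepsilon_{\rm opt}=0$. The upper bounds follow from a sharp transfer principle: a solver's bias error costs $1/n$ times the sum of its $n$ largest entries. The same principle gives the exact amplification of planning error in discounted MDPs, up to logarithmic factors.

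## 1 Introduction

Model-based reinforcement learning divides the work between an estimator, which turns data into a model, and a solver, which turns the model into a policy. Part of the appeal of this *plug-in* approach is that any solver can be used. Zurek and Chen (2024) gave its first finite-sample analysis for average-reward MDPs and showed that it attains the optimal diameter- and mixing-based sample complexities.

Their theorems ask much more of the solver than a high average reward. For the empirical model, the policy must be exactly *bias-optimal*. For the anchored model, its gain and its bias must both be within $1/(3n^2)$ of optimal. Many solvers offer no such guarantee. Policy gradient methods optimize the gain alone, and a linear program over stationary occupancy measures says nothing about states with zero occupancy. We therefore ask:

*How many samples does the plug-in approach need if the solver only maximizes the gain, and which model should such a solver be given?*

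We show that the bias condition has statistical content. Without it, the empirical model needs $\widetilde\Theta(SA\tau/\varepsilon^2+S^2A\tau/\varepsilon)$ samples under uniform mixing. Under a diameter bound, no finite number suffices.

A small change to the model gives the best possible repair. If the model restarts from a uniformly random state, then for $\varepsilon_{\rm opt}\le\varepsilon/6$ the mixing-based sample complexity becomes
$$\widetilde\Theta\Big(SA\,\frac{\tau\,(1+S\varepsilon_{\rm opt})}{\varepsilon^2}\Big),$$
and no reward-independent estimator does better. Planning error is thus statistically free below $1/S$, and above $1/S$ it can be paid for with samples. In weakly communicating MDPs this exchange is unavailable. The solver must reach accuracy about $\varepsilon/S$, and more data relaxes this requirement only logarithmically.

### 1.1 Related Work

| Model | MDP class | Worst-case error | Reference |
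|---|---|---|---|
| Empirical, or one anchor state | Diameter 1 | $1$ | Theorem 7 |
| Empirical, or one anchor state | Mixing | $\varepsilon_{\rm opt}+\sqrt{\tau/n}+S\tau/n$ | Theorems 1, 7, 8 |
| Uniform anchoring (optimal) | Mixing | $\varepsilon_{\rm opt}+\sqrt{\tau(1+S\varepsilon_{\rm opt})/n}$ | Theorems 4, 8 |
| Uniform anchoring (optimal) | Span $H$ | $S\varepsilon_{\rm opt}+\sqrt{H/n}$ | Theorems 4, 9 |

**Table 1: Error with an $\varepsilon_{\rm opt}$-gain-optimal solver.** Entries are capped at 1 and are tight up to logarithmic factors. The lower bound in the last row takes $A>S$.

Optimal guarantees for the discounted plug-in approach were developed by Azar et al. (2013), Agarwal et al. (2020), Li et al. (2020), and Zurek and Chen (2024). Agarwal et al. allow a sup-norm planning error and multiply it by $O(1/(1-\gamma))$. The sharpest current bounds, due to Zurek and Chen (2026), are optimal up to constants. They require sup-norm planning error at most $1/((1-\gamma)n)$ in the discounted case, and exact bias-optimality for the direct average-reward method.

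Evaluating all policies simultaneously handles any solver, but generally costs a factor $\sqrt S$ in the error (see Zurek and Chen, 2025). For finite horizons, Yin et al. (2021) avoid this factor within a small sup-norm neighborhood of the empirical optimum. Correction terms of order $S/n$ are familiar from Azar et al. (2017), and Theorem 1 has this form. It also parallels the $\widetilde\Theta(1/\varepsilon^2+d/\varepsilon)$ complexity of arbitrary empirical risk minimizers in stochastic convex optimization (Carmon et al., 2024).

Anchoring appears in Fruit et al. (2018). Kakade and Langford (2002) introduced well-spread restart distributions as a way to control errors at all states, and our $S\varepsilon_{\rm opt}$ upper bound uses their idea. To our knowledge, the transfer principle, the rate involving $1+S\varepsilon_{\rm opt}$, and the lower bounds over all model estimators are new.

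## 2 Problem Setup

An MDP has $S\ge2$ states, $A\ge2$ actions, a kernel $P$, and rewards $r(s,a)\in[0,1]$. Policies are stationary and may be randomized. A policy $\pi$ induces a transition matrix $P_\pi$, its Cesàro limit $P_\pi^\infty$, and a reward vector $r_\pi$. We draw $n\ge2$ samples from each row $P_{sa}$, all independently, and let $\widehat P$ be the empirical kernel. Vector inequalities are elementwise, and scalars stand for constant vectors.

**Discounted reward criterion.** For $\gamma\in(0,1)$, let $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$ and $V^\star=\max_\pi V^\pi$.

**Average-reward criterion.** The gain and bias of $\pi$ are $\rho^\pi=P_\pi^\infty r_\pi$ and $h^\pi$. Those of a Blackwell-optimal policy are $\rho^\star$ and $h^\star$ (Puterman, 1994). Write $\|x\|_{\rm span}=\max x-\min x$. The uniform mixing time $\tau_{\rm unif}$ is the least $t\ge1$ such that, for every deterministic $\pi$, all rows of $P_\pi^t$ are within $\ell_1$ distance $1/2$ of a unique stationary distribution. Hats, tildes and underlines mark quantities computed under the corresponding kernel.

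**Estimators and solvers.** A *model estimator* is any possibly randomized map from the samples to a kernel $\widetilde P$ on the same states and actions. Like $\widehat P$, it does not use $r$. Fix $\varepsilon_{\rm opt}\in[0,1]$, and call $\pi$ *admissible* if $\widetilde\rho^\pi\ge\widetilde\rho^\star-\varepsilon_{\rm opt}$ at every state. We ask the model to predict the optimal gain and to be safe for every admissible policy:
$${\rm err}(\widetilde P)=\max\Big\{\|\widetilde\rho^\star-\rho^\star\|_\infty,\ \sup_{\pi\text{ admissible}}\|\rho^\star-\rho^\pi\|_\infty\Big\}.$$

**The $n$-span.** For $x\in\mathbb R^S$ with sorted entries $x_{[1]}\ge\dots\ge x_{[S]}$, define
$$\|x\|_{(n)}=\sum_{i=1}^{\min\{n,\lfloor S/2\rfloor\}}\big(x_{[i]}-x_{[S+1-i]}\big).$$
Then $\|x\|_{\rm span}\le\|x\|_{(n)}\le\min\{n,S/2\}\|x\|_{\rm span}$. If $x\ge0$, then $\|x\|_{(n)}$ is at most the sum of the $n$ largest entries of $x$.

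For $\delta\in(0,1)$, set $L=\log(10S^2An^2/\delta)$ and $\Lambda=4L\log(n+1)$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O,\widetilde\Theta$ hides logarithmic factors in $S,A,n,1/\delta$.

## 3 Main Results

**Algorithm 1: Plug-in approach with a gain-maximizing solver**

*Input:* sample size $n$, anchor probability $\eta\in[0,1)$, anchor distribution $\nu$.

1. Collect the samples and form $\widehat P$.
2. Set $\widetilde P=(1-\eta)\widehat P+\eta\mathbf 1\nu^\top$.
3. Return any admissible policy of $(\widetilde P,r)$.

Zurek and Chen (2024) study the models with $\eta=0$, and with $\eta=1/n$ and $\nu$ a point mass.

### 3.1 Standard Plug-in Approach

Our first result covers both of those models.

**Theorem 1.** *Suppose $\tau_{\rm unif}\le\tau$ and $\eta\le1/n$. With probability at least $1-\delta$,*
$${\rm err}(\widetilde P)\le3\varepsilon_{\rm opt}+C\sqrt{\frac{L\tau}n}+\frac{C\Lambda S\tau}{n}.$$

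Theorem 7 shows that the last term is necessary. The same tools give a result on policy evaluation.

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all rewards $r$ and all policies $\pi$ for which $\rho^\pi$ is constant,*
$$\|\widehat\rho^\pi-\rho^\pi\|_\infty\le4\sqrt{\Lambda\|h^\pi\|_{(n)}/n}.$$

Theorem 2 of Zurek and Chen (2024) treats one fixed policy and reward in terms of the span. Replacing the span by the $n$-span makes the bound uniform.

### 3.2 Anchoring-Based Plug-in Approach

The next theorem states how each part of the solver's error is charged.

**Theorem 3.** *Suppose $P$ is weakly communicating and $\eta=1/n$. With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$\rho^\star-\rho^\pi\le C\sqrt{\frac{L(\|h^\star\|_{\rm span}+\|\widetilde h^\star\|_{\rm span}+1)}n}+3(\widetilde\rho^\star-\widetilde\rho^\pi)+\frac{C\Lambda}{n}\|\widetilde h^\star-\widetilde h^\pi\|_{(n)}.$$

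The first term is the rate in Theorem 3 of Zurek and Chen (2024). To add only $O(\varepsilon)$ to it, a gain error of $\varepsilon$ and a bias error of span $\varepsilon\max\{1,n/S\}/\Lambda$ suffice. Both tolerances were previously $1/(3n^2)$.

Theorem 3 also suggests a better model. The $n$-span of a nonnegative vector is at most its sum. Under uniform anchoring, the gain error is proportional to precisely this sum, so a solver that controls the gain also controls the relevant norm of the bias error.

**Theorem 4.** *Let $\nu$ be uniform and $\eta\in[1/n,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\tau_{\rm unif}\le\tau$, then*
$${\rm err}(\widetilde P)\le3\varepsilon_{\rm opt}+C\Big(\eta\tau+\frac{\Lambda(1+S\varepsilon_{\rm opt})}{\eta n}\Big).$$

*(b) If $P$ is weakly communicating and $\|h^\star\|_{\rm span}\le H$, then*
$${\rm err}(\widetilde P)\le3S\varepsilon_{\rm opt}+C\Big(\eta(H+1)+\frac{\Lambda(1+S\varepsilon_{\rm opt})}{\eta n}\Big).$$

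Balancing the two terms in parentheses gives the last two rows of Table 1. Given a target accuracy, neither $\tau$ nor $H$ is needed to choose $\eta$.

**Corollary 5.** *Let $\varepsilon\in(0,1]$, let $\nu$ be uniform, and set $\eta=4C\Lambda(1+S\varepsilon_{\rm opt})/(n\varepsilon)$, with $C\ge1$ from Theorem 4. Then ${\rm err}(\widetilde P)\le\varepsilon$ with probability at least $1-\delta$:*

- *in case (a), if $\varepsilon_{\rm opt}\le\varepsilon/6$ and $n\ge16C^2\Lambda\tau(1+S\varepsilon_{\rm opt})/\varepsilon^2$;*
- *in case (b), if $\varepsilon_{\rm opt}\le\varepsilon/(6S)$ and $n\ge32C^2\Lambda(H+1)/\varepsilon^2$.*

Uniform anchoring is the same as adding a constant pseudo-count to every transition. When $\varepsilon_{\rm opt}\asymp\varepsilon\ge1/S$, the pseudo-count prescribed here is polylogarithmic.

### 3.3 Plug-in Approach for Discounted MDPs

Theorems 3 and 4 are consequences of the following transfer principle.

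**Theorem 6.** *Fix $\gamma$ with $1-\gamma\ge1/n$. With probability at least $1-\delta$,*
$$(1-\gamma)\|\widehat V^\star-V^\star\|_\infty\le14\sqrt{L(\|V^\star\|_{\rm span}+1)/n},\tag{1}$$
*and every policy $\pi$, with $W=\widehat V^\star-\widehat V^\pi$, satisfies*
$$V^\star-V^\pi\le3W+\frac1{1-\gamma}\Bigg(20\sqrt{\frac{L(\|V^\star\|_{\rm span}+\|\widehat V^\star\|_{\rm span}+2)}n}+\frac{24\Lambda\|W\|_{(n)}}n\Bigg).\tag{2}$$

In particular, a sup-norm planning error is amplified by a factor of at most
$$\widetilde O\Big(1+\frac{\min\{1,S/n\}}{1-\gamma}\Big).$$
Theorem 7 shows that this is tight. The factor $1/(1-\gamma)$ of Agarwal et al. (2020) is therefore necessary for $n\le S$. It then decays like $1/n$ and disappears near $n=S/(1-\gamma)$.

### 3.4 Hard Instances

The charge $\|W\|_{(n)}/n$ is unavoidable for every profile of statewise error tolerances.

**Theorem 7.** *Let $1\le k\le\min\{n,S-1\}$, let $w_1,\dots,w_k\in[0,n]$, and put $\bar w=\max\{2,w_1,\dots,w_k\}$. There is an MDP with $A=2$, $h^\star=0$, $\tau_{\rm unif}\le2\bar w$, and distinguished states $o,1,\dots,k$, for which the following holds with probability at least $1/4$. Some deterministic policy $\pi$ satisfies, for $\nu=e_o$ and every $\eta\in[0,1)$:*

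1. *$\pi$ is exactly gain-optimal in $\widetilde P$.*
2. *The vector $\widetilde h^\star-\widetilde h^\pi$ lies in $[0,w_i]$ at each state $i\le k$ and vanishes elsewhere. So does $\widehat V^\star-\widehat V^\pi$, for every $\gamma$.*
3. *$\rho^\star-\rho^\pi\ge c\min\{1,\frac1n\sum_iw_i\}$. The same bound holds for $(1-\gamma)(V^\star-V^\pi)(o)$ whenever $1/(1-\gamma)\ge\bar w$.*

Taking $k$ maximal and all $w_i=\min\{\tau/2,n\}$ matches the last term of Theorem 1. Taking $S=2$ and $w_1=n$ gives constant error at every sample size, and that instance can be given diameter 1.

Our final two results show that uniform anchoring cannot be improved.

**Theorem 8.** *Let $\tau\ge4$. For every model estimator, there is an MDP with $\tau_{\rm unif}\le\tau$ on which, with probability at least $1/3$,*
$${\rm err}(\widetilde P)\ge c\min\Big\{1,\ \varepsilon_{\rm opt}+\sqrt{\tau(1+S\varepsilon_{\rm opt})/n}\Big\}.$$

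**Theorem 9.** *Let $H\ge2$ and $A\ge S+1$. For every model estimator, there is a weakly communicating MDP with $\|h^\star\|_{\rm span}\le H$ on which, with probability at least $1/(8S)$,*
$${\rm err}(\widetilde P)\ge c\min\Big\{1,\ \frac{S\varepsilon_{\rm opt}}{\log n}+\sqrt{H/n}\Big\}.$$
*The term $S\varepsilon_{\rm opt}/\log n$ is already forced by MDPs of diameter 1.*

Our upper bounds depend logarithmically on $1/\delta$, so Theorem 9 matches them at confidence levels $\delta<1/(8S)$. In all three theorems, the bad policy can be computed from the samples alone.

## 4 Proof Techniques

By the simulation lemma, we must bound $\mu^\top(\widehat P_\pi-P_\pi)f$, where $\mu$ is a stationary distribution and $f$ is a bias function. The bias of a solver's output is the optimal empirical bias minus an error $W$. A leave-one-out argument handles the optimal bias. The vector $W$, however, can depend on the samples arbitrarily, and a covering argument would charge $S\|W\|_{\rm span}/n$ for it. This is too much for Theorem 4, where only $\sum_sW(s)$ is controlled.

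We instead decompose $W$ into level sets. A union bound over sets of size $m$ costs $m\log S$, so high levels attained at few states are cheap. The deviation at each level still contains a variance term, and these terms must be summed along the chain.

Law-of-total-variance arguments (Azar et al., 2013) do this by telescoping $f^2$, and Zurek and Chen (2024) telescope higher powers. We telescope $\phi(f)$, where $\phi''(t)$ is proportional to the size of the level set of $f$ at height $t$. The curvature then pays for the union bound at each level, and the total size of all level sets is $\|f\|_{(n)}$.

For $f=W$, the remaining drift is bounded by the Bellman gaps of the policy. These are nonnegative, and their average is the quantity we are trying to bound. The drift can therefore be absorbed, which gives a cost linear in $\|W\|_{(n)}/n$ instead of its square root.

## 5 Conclusion

We determined, up to logarithmic factors, how the accuracy of a gain-maximizing solver trades against sample size. The $n$-span governs the cost of planning error, and uniform anchoring converts gain accuracy into control of this seminorm at the optimal rate. We have not determined the sharp logarithmic factors, or whether Theorem 9 holds with a constant number of actions.

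## References

- A. Agarwal, S. Kakade, L. F. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- M. G. Azar, R. Munos, H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- M. G. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- D. Carmon, R. Livni, A. Yehudayoff (2024). The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.
- R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, M. G. Bellemare (2019). The value function polytope in reinforcement learning. *ICML*.
- R. Fruit, M. Pirotta, A. Lazaric, R. Ortner (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.
- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
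- G. Li, Y. Wei, Y. Chi, Y. Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.
- A. Maurer, M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- M. L. Puterman (1994). *Markov Decision Processes*. Wiley.
- M. Yin, Y. Bai, Y.-X. Wang (2021). Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*.
- M. Zurek, Y. Chen (2024). The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616.
- M. Zurek, Y. Chen (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238.
- M. Zurek, Y. Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A: Additional Notation and Guide to Appendices

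Appendix B develops the main lemmas. Appendices C and D prove the discounted and average-reward upper bounds, and Appendix E proves the lower bounds.

Let $\underline P=(1-\eta)P+\eta\mathbf 1\nu^\top$ be the anchored true kernel. Whenever $\eta>0$, put $\gamma=1-\eta$. We use three standard facts.

**(F1)** For $\eta>0$, the kernel $\underline P$ is unichain, $\underline\rho^\pi=\eta\nu^\top V^\pi$, and $\underline h^\pi$ equals $V^\pi$ up to a constant. The same holds for the optimal quantities, and for $\widetilde P$ with $\widehat V$ in place of $V$. This follows by substitution into the Bellman equations.

**(F2)** We have $\rho^\pi=\eta P_\pi^\infty V^\pi$. If $P$ is weakly communicating, then $\|\eta V^\star-\rho^\star\|_\infty\le\eta\|h^\star\|_{\rm span}$, and hence $\|V^\star\|_{\rm span}\le2\|h^\star\|_{\rm span}$ (Zurek and Chen, 2024, Appendix C.1).

**(F3)** If $\tau_{\rm unif}\le\tau$, then every policy has constant gain, $\|V^\pi\|_{\rm span}\le3\tau$, $\|h^\pi\|_{\rm span}\le3\tau$, and $|\underline\rho^\pi-\rho^\pi|\le3\eta\tau$.

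Zurek and Chen (2024, Appendix D.3) prove the bound on $V^\pi$ in (F3) for deterministic policies. To extend it, fix states $s,x,y$. By Cramer's rule, $V^\pi(x)-V^\pi(y)$ is a ratio of affine functions of $\pi(\cdot\mid s)$ with positive denominator (compare Dadashi et al., 2019). It is therefore maximized at a deterministic action, and we can derandomize one state at a time. Letting $\gamma\uparrow1$ gives the claims on $\rho^\pi$ and $h^\pi$. The last claim follows from (F1) and (F2).

## Appendix B: Useful Lemmas

For a differentiable convex function $\phi$, let $B_\phi(y,z)=\phi(y)-\phi(z)-\phi'(z)(y-z)\ge0$.

Say that $f\in\mathbb R^S$ **has cost $\kappa$** if there is such a function $\phi$ on $[\min f,\max f]$, with $0\le\phi'\le1$, for which
$$|(\widehat P_{sa}-P_{sa})f|\le\lambda\sum_xq(x)B_\phi(f(x),f(s))+\frac\kappa\lambda\tag{3}$$
for all $(s,a)$, all $\lambda\in(0,1]$, and both $q\in\{P_{sa},\widehat P_{sa}\}$. Adding a constant to $f$ does not change its cost, and constant vectors have cost 0.

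### B.1 Bernstein-like inequalities

**Lemma 10.** *Fix a deterministic vector $f_0$ and a discount factor with $1-\gamma\ge1/n$. With probability at least $1-\delta$:*

*(a) every $f\in\mathbb R^S$ has cost $\Lambda\|f\|_{(n)}/n$;*

*(b) each $f\in\{f_0,\widehat V^\star\}$ has cost $11L(\|f\|_{\rm span}+1)/n$.*

*Proof.* (a) Fix $(s,a)$, and write $p=P_{sa}$ and $\widehat p=\widehat P_{sa}$. For a set $U$ of size $j\ge1$, the Chernoff bound gives
$$\Pr\big({\rm kl}(\widehat p(U)\,\|\,p(U))>jL/n\big)\le2e^{-jL},$$
where kl is the binary relative entropy. Summing over all sets and all pairs $(s,a)$ gives a failure probability of at most $4S^2Ae^{-L}$.

Binary relative entropy is unchanged by complementing $U$, and it dominates $(\sqrt{\widehat p(U)}-\sqrt{p(U)})^2$, which is also at most 1. So outside the failure event, with $m_U=\min\{|U|,|U^c|,n\}$, this square is at most $Lm_U/n$. Consequently, for both choices of $q$,
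$$|\widehat p(U)-p(U)|\le2\sqrt{q(U)Lm_U/n}+Lm_U/n.\tag{4}$$

Let $f$ be nonconstant and put $N=\|f\|_{(n)}$. All integrals below are over $[\min f,\max f)$ unless limits are shown. On this interval, define
$$m(t)=m_{\{f>t\}}=\sum_{i=1}^{\min\{n,\lfloor S/2\rfloor\}}\mathbb I\{f_{[S+1-i]}\le t<f_{[i]}\}.$$
Then $\int m=N$. Choose $\phi$ with $\phi'(t)=N^{-1}\int_{\min f}^tm$. This function is convex, has derivative in $[0,1]$, and does not depend on $(s,a)$.

Let $U_t=\{f>t\}$ for $t\ge f(s)$, and $U_t=\{f\le t\}$ for $t<f(s)$. Put $M(t)=|\phi'(t)-\phi'(f(s))|$. By Fubini's theorem,
$$|(\widehat p-p)f|\le\int|\widehat p(U_t)-p(U_t)|\,dt,\qquad\sum_xq(x)B_\phi(f(x),f(s))=\int M(t)q(U_t)\,dt.$$
By (4) and the AM-GM inequality,
$$|\widehat p(U_t)-p(U_t)|\le\lambda q(U_t)\Big(M(t)+\frac1n\Big)+\frac{Lm(t)}{\lambda n\,(M(t)+1/n)}+\frac{Lm(t)}n.$$
On each side of $f(s)$, the function $M$ is monotone with values in $[0,1]$, and $m=N|M'|$ almost everywhere. Hence $\int m/(M+1/n)\le2N\log(n+1)$. Also $\int q(U_t)\,dt\le\|f\|_{\rm span}\le N$. Integrating gives
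$$|(\widehat p-p)f|\le\lambda\int M(t)q(U_t)\,dt+\frac Nn\Big(\lambda+\frac{2L\log(n+1)}\lambda+L\Big).$$
The last term is at most $\Lambda N/(\lambda n)$, which proves (3).

(b) Let $g$ be independent of the samples at $(s,a)$. Bernstein's inequality and its empirical version (Maurer and Pontil, 2009, Theorems 3 and 4) imply that, with probability at least $1-6e^{-L}$, for both choices of $q$,
$$|(\widehat p-p)g|\le2\sqrt{L\,{\rm Var}_q(g)/n}+5L\|g\|_{\rm span}/n.\tag{5}$$

We use the absorbing MDP construction of Agarwal et al. (2020), as stated in Zurek and Chen (2024, Appendix B.2). For each $s$, it supplies $\lceil n/(2(1-\gamma))\rceil\le n^2-1$ random vectors that are independent of the samples from $s$, one of which is within $1/n$ of $\widehat V^\star$ in sup norm.

Apply (5) to these vectors and to $f_0$, for all $(s,a)$. The failure probability is at most $6SAn^2e^{-L}$, so the total including (a) is at most $\delta$. For $f\in\{f_0,\widehat V^\star\}$ and $b=\|f\|_{\rm span}+1$, the triangle inequality for standard deviations now gives
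$$|(\widehat p-p)f|\le2\sqrt{\frac{L\,{\rm Var}_q(f)}n}+\frac{9Lb}n\le\lambda\frac{{\rm Var}_q(f)}{2b}+\frac{11Lb}{\lambda n}.$$
Take $\phi(t)=(t-\min f)^2/(2b)$. Then $\sum_xq(x)B_\phi(f(x),f(s))\ge{\rm Var}_q(f)/(2b)$, which proves (3). ∎

### B.2 Error decomposition

In the next two lemmas, $(Q,Q')$ is the pair $(\underline P,\widetilde P)$ in either order, for any $\eta\in[0,1)$ and any $\nu$. We fix a policy $\pi$ and a stationary distribution $\mu$ of $Q_\pi$. Every row of $Q_\pi^\infty$ is such a distribution, so bounds on $\mu^\top r_\pi$ apply to the gain under $Q$ from every state.

**Lemma 11.** *If $f$ has cost $\kappa$, then for all $\lambda\in(0,1/2]$,*
$$|\mu^\top(f-Q'_\pi f)|\le2\lambda\,\mu^\top(f-Q'_\pi f)_++2\kappa/\lambda.$$

*Proof.* Let $e=|(Q_\pi-Q'_\pi)f|=(1-\eta)|(\widehat P_\pi-P_\pi)f|$. Multiply (3) by $1-\eta$ and average over actions. Since $B_\phi\ge0$, we may add in the anchor transitions to obtain
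$$e(s)\le\lambda\sum_xQ_\pi(s,x)B_\phi(f(x),f(s))+\kappa/\lambda.$$
The sum equals
$$\big(Q_\pi\phi(f)-\phi(f)\big)(s)+\phi'(f(s))\,(f-Q_\pi f)(s).$$
Its first part has mean zero under $\mu$. Because $0\le\phi'\le1$, its second part is at most $(f-Q'_\pi f)_+(s)+e(s)$. Thus
$$(1-\lambda)\mu^\top e\le\lambda\,\mu^\top(f-Q'_\pi f)_++\kappa/\lambda.$$
Finally, stationarity gives $|\mu^\top(f-Q'_\pi f)|=|\mu^\top(Q_\pi-Q'_\pi)f|\le\mu^\top e$. ∎

**Lemma 12.** *Suppose $(Q',r)$ has constant optimal gain $\rho$ and optimal bias $h$. Suppose that under $Q'$ the policy $\pi$ has constant gain $\rho-g$ and bias $h-W$. If $h$ has cost $\kappa_1>0$ and $W$ has cost $\kappa_2$, then*
$$(g/3-3\kappa_2)_+-4\sqrt{\kappa_1}\ \le\ \rho-\mu^\top r_\pi\ \le\ 3g+24\kappa_2+4\sqrt{\kappa_1}.$$

*Proof.* Since $g-1\le\rho-\mu^\top r_\pi\le1$ and $g\ge0$, we may assume $\sqrt{\kappa_1}\le1/4$. The optimality equation gives $\Delta:=\rho+h-r_\pi-Q'_\pi h\ge0$. Put $d=\mu^\top\Delta$.

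Subtracting the Poisson equation of $\pi$ gives $W-Q'_\pi W=\Delta-g$, whose positive part is at most $\Delta$. Lemma 11 with $\lambda=1/4$ yields $|d-g|\le d/2+8\kappa_2$. Hence
$$\tfrac23(g-8\kappa_2)_+\le d\le2g+16\kappa_2.$$

Next, $h-Q'_\pi h=\Delta+r_\pi-\rho$ has positive part at most $\Delta+1$. Lemma 11 with $\lambda=\sqrt{\kappa_1}$ yields
$$|d-(\rho-\mu^\top r_\pi)|\le d/2+4\sqrt{\kappa_1}.$$
Combining the two displays proves the lemma. ∎

## Appendix C: Proof of the Discounted Theorem

*Proof of Theorem 6.* Work on the event of Lemma 10 with $f_0=V^\star$. Let $\kappa$ and $\widehat\kappa$ be the costs of $V^\star$ and $\widehat V^\star$ from part (b). Fix a state $s$, and take $\eta=1-\gamma$ and $\nu=e_s$. By (F1), anchored gains are $\eta$ times discounted values at $s$.

First take $Q'=\underline P$ in Lemma 12. For a true discounted-optimal policy, the gain error is zero and the bias error is constant. The upper bound therefore gives $\eta(V^\star-\widehat V^\star)(s)\le4\sqrt\kappa$. For an empirical discounted-optimal policy, the lower bound gives $\eta(V^\star-\widehat V^\star)(s)\ge-4\sqrt\kappa$. Since $4\sqrt{11}\le14$, this proves (1).

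Now take $Q'=\widetilde P$ and any policy $\pi$. Its gain error is $\eta W(s)$, and its bias error is $W$ up to a constant. Lemmas 10(a) and 12 give
$$\eta(\widehat V^\star-V^\pi)(s)\le3\eta W(s)+24\Lambda\|W\|_{(n)}/n+4\sqrt{\widehat\kappa}.$$
Adding (1) and using $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$ proves (2). ∎

## Appendix D: Proofs of the Average-Reward Theorems

*Proof of Theorem 1.* Apply Lemma 10 with $f_0=\underline h^\star$, and Lemma 12 with $Q'=\underline P$. By (F1) and (F3), all biases in $\underline P$ have span at most $3\tau$. So for every policy we may take
$$\kappa_1=44L\tau/n,\qquad\kappa_2=3\Lambda S\tau/n.$$
Use the upper bound of Lemma 12 for a Blackwell-optimal policy of $\underline P$, whose bias error has cost 0, and the lower bound for an optimal policy of $\widetilde P$. This gives $\|\widetilde\rho^\star-\underline\rho^\star\|_\infty\le4\sqrt{\kappa_1}$.

For an admissible $\pi$, put $g=\underline\rho^\star-\underline\rho^\pi$. The lower bound gives
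$$g/3-3\kappa_2-4\sqrt{\kappa_1}\le\underline\rho^\star-\widetilde\rho^\pi\le\varepsilon_{\rm opt}+4\sqrt{\kappa_1}.$$
Thus $g\le3\varepsilon_{\rm opt}+24\sqrt{\kappa_1}+9\kappa_2$. By (F3), removing the anchor changes each gain by at most $3\tau/n$. ∎

*Proof of Theorem 2.* The event in Lemma 10(a) does not involve $r$ or $\pi$. On it, apply Lemma 11 with $\eta=0$, $Q=\widehat P$, $f=h^\pi$, and $\kappa=\Lambda\|h^\pi\|_{(n)}/n$. Since $f-P_\pi f=r_\pi-\rho^\pi\le1$, we obtain $\|\widehat\rho^\pi-\rho^\pi\|_\infty\le2\lambda+2\kappa/\lambda$. Take $\lambda=\sqrt\kappa$, or let $\lambda\downarrow0$ if $\kappa=0$. If $\sqrt\kappa>1/2$, the claim is trivial. ∎

*Proof of Theorem 3.* Let $W=\widehat V^\star-\widehat V^\pi$. By (F1), it equals $\widetilde h^\star-\widetilde h^\pi$ up to a constant, and
$$\eta\max W\le\eta\nu^\top W+\eta\|W\|_{\rm span}\le\widetilde\rho^\star-\widetilde\rho^\pi+\|W\|_{(n)}/n.$$
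By (F2), $\rho^\star-\rho^\pi\le\eta\|h^\star\|_{\rm span}+\eta\max(V^\star-V^\pi)$. Now apply (2), using $\|V^\star\|_{\rm span}\le2\|h^\star\|_{\rm span}$ and $\|\widehat V^\star\|_{\rm span}=\|\widetilde h^\star\|_{\rm span}$. The term $\|h^\star\|_{\rm span}/n$ is at most its square root unless the claim is trivial. ∎

*Proof of Theorem 4.* In case (a), set $H=3\tau$. Put
$$E=\eta(H+1)+\frac{\Lambda(1+S\varepsilon_{\rm opt})}{\eta n}.$$
By the AM-GM inequality, $\sqrt{L(H+1)/n}\le E$. Hence (1), (F1) and (F2) give $\|\widetilde\rho^\star-\rho^\star\|_\infty\le CE$. They also give
$$\|\widehat V^\star\|_{\rm span}\le2H+\frac{28}\eta\sqrt{\frac{L(2H+1)}n}\le C\Big(H+1+\frac L{\eta^2n}\Big).$$
The square root in (2) is therefore at most $CE$.

Let $\pi$ be admissible, and let $W=\widehat V^\star-\widehat V^\pi\ge0$. By (F1), $\frac\eta S\sum_sW(s)\le\varepsilon_{\rm opt}$. Thus both $\|W\|_{(n)}$ and $\max W$ are at most $S\varepsilon_{\rm opt}/\eta$. By (2) and (F2),
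$$\eta V^\pi\ge\rho^\star-3\eta W-CE.$$
For (a), average this inequality against $\nu$ and use $\rho^\pi\ge\eta\nu^\top V^\pi-3\eta\tau$ from (F3). For (b), multiply it by $P_\pi^\infty$ and use $\eta\max W\le S\varepsilon_{\rm opt}$. ∎

*Proof of Corollary 5.* The assumptions give $\eta\in[1/n,1)$. They make the three terms in Theorem 4 at most $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$. ∎

## Appendix E: Proofs of the Lower Bounds

Suppose every row of $P$ gives probability at least $1/t$ to one state $o$, where $t\ge2$. Coupling at $o$ then gives
$$\tau_{\rm unif}\le\lceil t\log4\rceil\le2t.\tag{6}$$
In the constructions below, any transition probability not specified is assigned to staying in place.

### E.1 Proof of Theorem 7

Put $p=1/(4n)$ and $t_i=\max\{1,w_i\}$. Define the MDP as follows.

- At $o$, action 1 moves to each state $i\le k$ with probability $p$, and action 2 stays.
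- At state $i\le k$, action 2 has reward $1-w_i/(2t_i)$ and returns to $o$ with probability $1/t_i$.
- All remaining pairs move to $o$, and all remaining rewards equal 1.

Under any kernel, always playing action 1 earns reward 1 at every step. So the optimal gain is 1 and the optimal bias is 0. The mixing bound follows from (6).

Let $\widehat q_i=\widehat P(o\mid i,2)$. Call $i$ *hidden* if $\widehat P(i\mid o,1)=0$ and $\widehat q_i\ge1/(2t_i)$. The first condition has probability at least $3/4$. The second is independent of it and has probability at least $1/2$, because a binomial with mean $n/t_i\ge1$ has median at least $\lfloor n/t_i\rfloor\ge n/(2t_i)$.

Thus $X=\sum_{i\text{ hidden}}w_i$ has mean at least $\frac38\sum_iw_i$. Since $X\le\sum_iw_i$, we have $X\ge\frac18\sum_iw_i$ with probability at least $2/7$.

Let $\pi$ play action 2 at hidden states and action 1 elsewhere. Under $\widetilde P_\pi$, hidden states are eventually left and are never entered. Hence $\pi$ has gain 1. Its bias error vanishes off the hidden states, and at a hidden state it equals
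$$\frac{w_i/(2t_i)}{\eta+(1-\eta)\widehat q_i}\le w_i.$$
The same formula with $\eta=1-\gamma$ gives $\widehat V^\star-\widehat V^\pi$. This proves claims 1 and 2.

Under $P_\pi$, the mean return time to $o$ is at most $1+pk+pX\le5/4+pX$. The expected reward lost in one cycle is $pX/2$. Therefore
$$\rho^\star-\rho^\pi\ge\frac{pX/2}{5/4+pX}.$$
By (F1), the normalized discounted loss at $o$ is the loss in the true chain anchored at $o$. If $1/(1-\gamma)\ge\bar w$, anchoring multiplies each entrance probability and each mean holding time at a state $i$ by a factor in $[1/2,1]$. So the discounted loss is at least a quarter of the displayed bound. This proves claim 3.

When $S=2$, letting action 2 at $o$ move to state 1 gives diameter 1 and does not affect claims 1–3. ∎

### E.2 Proof of Theorem 8

Put $t=\tau/2$. It suffices to force each of the three terms separately. All kernels below satisfy (6).

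**Step 1: the term $\varepsilon_{\rm opt}$.** Take any such kernel. Give reward $\varepsilon_{\rm opt}$ to action 1 and reward 0 to all other actions. Every policy is admissible in every model, and always playing action 2 loses $\varepsilon_{\rm opt}$.

**Step 2: the term $\min\{1,\sqrt{t/n}\}$.** From $o$, every action moves to a state $x$ with probability $1/t$. At $x$, action 1 has reward 1 and returns with probability $(1+\theta)/t$. All remaining pairs move to $o$, and all remaining rewards are 0. Then $\rho^\star=1/(2+\theta)$ and $\|h^\star\|_{\rm span}\le t$.

Compare $\theta=0$ with $\theta=\theta_1:=\frac14\min\{1,\sqrt{t/n}\}$. The relative entropy between the two data distributions is at most $2n\theta_1^2/t\le1/8$, so their total variation distance is at most $1/4$. The optimal gains differ by at least $\theta_1/5$. On one of the two instances, therefore, ${\rm err}(\widetilde P)\ge\theta_1/10$ with probability at least $3/8$.

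**Step 3: the term $u:=\frac1{40}\min\{1,\sqrt{St\varepsilon_{\rm opt}/n}\}$.** By Steps 1 and 2, we may assume $u>\varepsilon_{\rm opt}$ and $u>t/n$. Put $m=\lceil8nu/t\rceil\le9nu/t$. Then
$$\frac{mu}{S-1}\le\frac{18nu^2}{St}\le\frac{\varepsilon_{\rm opt}}{80},\tag{7}$$
and in particular $m\le S-1$.

Call the states other than $o$ *leaves*, and choose a uniformly random set $U$ of $m$ leaves. At $o$, action 1 moves to each leaf of $U$ with probability $u/(mt)\le1/(8n)$, and the other actions stay. At every leaf, every action returns to $o$ with probability $1/t$. Consider two rewards:
$$r_0(s,a)=\mathbb I\{s\ne o\},\qquad r_U(s,a)=1-\mathbb I\{s\in U,\ a=1\}.$$
Their optimal gains are $u/(1+u)$ and 1. The estimator's output does not depend on which reward is used.

Let $G$ be the event that the optimal gain of $(\widetilde P,r_0)$ is at most $2u$ at every state. Outside $G$, the error for $r_0$ exceeds $u$. We may therefore assume $\Pr(G)\ge2/3$, where the probability includes the choice of $U$.

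Let $Y$ be the set of leaves seen in the samples of $(o,1)$. Let $\pi$ play action 2 on $Y$ and action 1 elsewhere. On $G$, every recurrent class of $\widetilde P_\pi$ contains $o$, since a class without $o$ would have gain 1 for $r_0$. So $\widetilde P_\pi$ has a unique stationary distribution $\widetilde\mu$, and the leaves have total mass at most $2u$.

Given the data and $\widetilde P$, the set $U$ is uniform among the $m$-sets of leaves containing $Y$. Each unseen leaf thus belongs to $U$ with probability at most $m/(S-1)$. By (7),
$$\mathbb E\big[\mathbb I_G\,\widetilde\mu(U\setminus Y)\big]\le\varepsilon_{\rm opt}/40.$$
For the reward $r_U$, the model gain of $\pi$ on $G$ is $1-\widetilde\mu(U\setminus Y)$. By Markov's inequality, $\pi$ is admissible with probability at least $2/3-1/40$.

Finally, $\mathbb E|Y|\le m/8$, so $|Y|\le m/2$ with probability at least $3/4$. In that case the true loss of $\pi$ is
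$$\frac{|U\setminus Y|}m\cdot\frac u{1+u}\ge\frac u3.$$
Both events occur with probability at least $2/3-1/40-1/4>1/3$. Some fixed $U$ attains this probability. ∎

### E.3 Proof of Theorem 9

Step 2 above, with $t=H$, gives the term $\sqrt{H/n}$. For the other term, put $k=\lceil\log_2(8n)\rceil$ and $J=\lfloor(S-1)/k\rfloor$.

**The instances.** Every state has an action *step* and, for each state $y$, a deterministic *jump* to $y$. Any further actions duplicate a jump. The diameter is 1, so $\|h^\star\|_{\rm span}\le1$ for every reward. If $J=0$, then $S\le k$, and the reward from Step 1 suffices. Assume from now on that $J\ge1$, so that $J\ge S/(2k)$.

Besides a state $o$, designate $J$ *ladders* with states $(i,1),\dots,(i,k)$, and write $(i,k+1)=o$. In the kernel $P^0$, a step from $(i,j)$ goes to $(i,j+1)$ or to $(i,1)$, each with probability $1/2$. A step from any other state goes to $o$.

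The kernel $P^i$ differs from $P^0$ only in that a step from $o$ goes to $(i,1)$ with probability $1/(4n)$.

**An accurate model cannot delete ladder edges.** For each state $y$, consider the two rewards
$$r_y^\pm(s,a)=\tfrac12\pm\tfrac12\big(\mathbb I\{s=y\}-P^0(y\mid s,a)\big).$$
Under $P^0$, every policy has gain $1/2$ for each of these rewards. If one of them produces an error above $1/40$ with probability at least $1/(8S)$, we are done.

Otherwise, with probability at least $3/4$ under $P^0$, all $2S$ optimal gains are predicted to within $1/40$. Call this event $G$. On $G$, every policy $\pi$ and every stationary distribution $\mu$ of $\widetilde P_\pi$ satisfy
$$|\mu(y)-(\mu^\top P^0_\pi)(y)|\le1/20\quad\text{for all }y.\tag{8}$$

Fix $x\ne y$ with $P^0(y\mid x,{\rm step})\ge1/2$. We claim that $\widetilde P(y\mid x,{\rm step})>0$ on $G$.

Let $\pi_a$ play action $a$ at $x$ and jump to $x$ elsewhere. By (8), every stationary distribution $\mu$ of $\widetilde P_{\pi_a}$ has $\mu(x)\ge1-\mu(x)-1/20$, that is, $\mu(x)\ge19/40$. So every recurrent class contains $x$, and the stationary distribution $\mu_a$ is unique.

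For $w\ne x$, let $N(w,z)$ be the expected number of visits to $z$ before hitting $x$, in the chain $\widetilde P_{\pi_a}$ started at $w$. This does not depend on $a$. If $w\notin\{x,y\}$ and $a$ is the jump to $w$, then (8) gives $\mu_a(w)\ge17/40$ and $\mu_a(y)\le2/40$. The strong Markov property at the first visit to $w$ in an excursion from $x$ gives
$$\frac{N(w,y)}{N(w,w)}\le\frac{\mu_a(y)}{\mu_a(w)}\le\frac2{17}.$$

Now take $a={\rm step}$, and suppose $\widetilde P(y\mid x,a)=0$. Then
$$\mu_a(y)=\mu_a(x)\sum_{w\ne x,y}\widetilde P(w\mid x,a)N(w,y)\le\frac2{17}\sum_{w\ne x,y}\mu_a(x)\widetilde P(w\mid x,a)N(w,w)\le\frac2{17},$$
because the last summand is at most $\mu_a(w)$. But (8) gives $\mu_a(y)\ge19/80-1/20=3/16$. This contradiction proves the claim.

**Hiding the bad ladder.** Let $\pi$ always step. By the claim, on $G$ every state can reach $o$ under $\widetilde P_\pi$. So this chain has a unique stationary distribution, and at least half of the ladders have mass at most $2/J$.

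Hence, for some fixed $i$, the event that $G$ holds and ladder $i$ has mass at most $2/J$ has probability at least $3/8$ under $P^0$. The law of the data under $P^i$ dominates $(1-\frac1{4n})^n\ge\frac34$ times its law under $P^0$. So the same event has probability at least $9/32$ under $P^i$.

Put $b=\min\{1,J\varepsilon_{\rm opt}/2\}$. Give reward 0 on ladder $i$ and reward $b$ elsewhere. On the event above, $\widetilde\rho^\pi\ge b-2b/J\ge\widetilde\rho^\star-\varepsilon_{\rm opt}$, so $\pi$ is admissible.

Under $P^i$, jumping to $o$ forever earns $b$. The stationary distribution $\mu$ of $P^i_\pi$ is supported on $o$ and ladder $i$, and flow balance gives
$$\frac{\mu(o)}{4n}=\frac{\mu(i,k)}2=2^{-k}\mu(i,1)\le\frac1{8n}.$$
Thus $\rho^\pi=b\mu(o)\le b/2$, and ${\rm err}(\widetilde P)\ge b/2\ge c\min\{1,S\varepsilon_{\rm opt}/\log n\}$. ∎
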